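\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\*#1{\mathbf{#1}}
\def\+#1{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\bf Forecast Comparison with Cross-Section Averages: Unit Roots, Many Blocks and a Sharp Limit on Breaks in the Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morico and Stauskas (2025) show that four tests of forecast accuracy and encompassing are asymptotically unchanged when latent factors are replaced by cross-section averages (CAs). We extend this equivalence and find where it ends. For their least squares statistics, it survives unit roots, mixed orders of integration, serially correlated idiosyncratic errors and $o(\sqrt T)$ blocks. It can, however, be destroyed by a single break in the loadings. We therefore compute the same statistics from a gradient recursion. Equivalence then holds under $o(\sqrt T)$ breaks at unknown dates, and the breaks require no additional blocks. The order $\sqrt T$ is sharp: under our assumptions no statistic of any kind can tolerate $c\sqrt T$ breaks, however small $c>0$ is. If the number of factors may grow, our rate of approximation is also optimal from $T^{1/6}$ breaks upwards.
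\end{abstract}

\noindent\textbf{JEL Classification:} C12; C38; C53.

\noindent\textbf{Keywords:} Forecast evaluation; cross-section averages; time-varying loadings; persistence; lower bounds.

\section{Introduction}

A forecaster with access to hundreds of series will usually compress them into a few estimated factors and add these to a small benchmark regression. Whether the addition helps is then decided by comparing the two nested models out of sample. The classical statistics for this purpose have non-standard limits (Clark and McCracken, 2001), and so do their versions with estimated factors (Gon\c{c}alves et al., 2017; Stauskas and Westerlund, 2022). Pitarakis (2023, 2025) obtained normal limits by weighting the losses of the two models differently over the evaluation period, and Margaritella and Stauskas (2024) carried these tests over to principal components.

The closest work to ours is Morico and Stauskas (2025), henceforth MS. Following Pesaran (2006) and Karabiyik and Westerlund (2021), they estimate $r$ factors by the cross-section averages (CAs) of $m$ blocks of $N$ series. Their Theorem 1 states that each feasible statistic differs by $o_p(1)$ from the one that uses the true factors, under the null and under local alternatives. It takes $m$ fixed, $N\to\infty$, and predictors that share one degree of mild integration $\tau<1$. When $\tau>0$, the idiosyncratic errors must be serially uncorrelated or finite moving averages. MS estimate autocorrelations of about $0.56$ in their persistent data and suspect that this restriction is not needed. Their Proposition 1 extends the theorem to a fixed number $d$ of breaks in the loadings when $m\ge(d+1)r$. With their eleven blocks and the largest estimate they report, $r=7$, this admits no break at all.

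This article makes three contributions.
\begin{itemize}
\item[1)] For the least squares (LS) statistics of MS, Theorem 1 and Corollary 1 allow unit roots, trends and mixed orders of integration together with serially correlated errors. The number of blocks may be $o(\sqrt T)$, and $N$ may stay fixed when the factors are persistent. The rate improves on that of MS and does not deteriorate as $\tau\to1$.
\item[2)] LS is less robust to breaks than has been stated. We give a counterexample to Proposition 1 of MS with one break and $N/T^{3/2}\to\infty$. We then replace LS by a gradient recursion. Theorem 2 restores equivalence for $o(\sqrt T)$ breaks, or any drift of that total variation. It is enough that $m\ge r$, and with pervasive factors $m$ may be arbitrarily large.
\item[3)] Theorem 3 shows that the conditions of Theorem 2 on instability and on factor estimation error cannot be relaxed by any statistic computed from the data. It also gives lower bounds on the rate.
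\end{itemize}
Unstable loadings have been studied for their effect on point forecasts, for example by Massacci and Kapetanios (2024) for CAs and by Djogbenou (2026) for principal components with smoothly changing parameters. We know of no earlier equivalence theorem for these tests under a diverging number of breaks, and of no earlier lower bound.

Several of our tools are borrowed. The treatment of LS follows Lai and Wei (1982) and Wei (1987). The recursion combines projected gradient tracking (Herbster and Warmuth, 2001; Zinkevich, 2003), a geometric grid of step sizes (Zhang et al., 2018), separate learning of direction and length (Cutkosky and Orabona, 2018), and the addition of several learners (Cutkosky, 2019). The square-root dependence on total variation is familiar from Zhang et al.\ (2018). Their lower bound concerns regret and does not restrict test statistics. Ours uses the innovations representation of filtering theory (Kailath, 1968) to write one data set as two different factor models.

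Section 2 describes the model, the statistics and the assumptions. Section 3 states the results, Section 4 concludes, and the Appendix contains the remaining proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\*A^+$ for the Moore--Penrose inverse and $\preceq$ for the positive semidefinite order. Positive constants $c$ and $C$ may change from line to line. The initial sample has $k_0=\lfloor\pi_0T\rfloor$ observations, with $\pi_0\in(0,1)$, and $n=T-k_0$. The symbols $\sum_t$ and $\max_t$ range over $k_0\le t<T$, whereas $\sum_{t<l}$ starts at $t=1$. Total variation is $\TV(\*a)=\sum_{k_0<t<T}\|\*a_t-\*a_{t-1}\|$. All limits are taken as $T\to\infty$.

\section{Econometric Setup}

The target and the panel are generated by
\begin{equation}\label{model}
y_{t+1}=\+\theta'\*w_t+\+\alpha'\*f_t+u_{t+1},\qquad
\*x_{i,t}=\+\Lambda_{i,t}'\*f_t+\*e_{i,t},\quad i=1,\dots,N.
\end{equation}
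Here $\*w_t\in\mathbb R^q$ is observed, $\*f_t\in\mathbb R^r$ is latent, and $\*x_{i,t}\in\mathbb R^m$ holds one series from each block. The null hypothesis is $\+\alpha=\*0$. The CAs are
\[
\widehat{\*f}_t=\frac1N\sum_{i=1}^N\*x_{i,t}=\overline{\+\Lambda}_t'\*f_t+\overline{\*e}_t .
\]
The dimension $q$ is fixed. Everything else may depend on $T$, and $N$ need not diverge.

Let $\*z_t=(\*w_t',\*f_t')'$ and $\widehat{\*z}_t=(\*w_t',\widehat{\*f}_t')'$. The recursive LS forecast of $y_{t+1}$ from a regressor $\*g_t$ is $\*g_t'(\sum_{s<t}\*g_s\*g_s')^{-1}\sum_{s<t}\*g_sy_{s+1}$. Its error is denoted by $\widetilde u_{1,t+1}$, $\widetilde u_{2,t+1}$ or $\widehat u_{2,t+1}$ when $\*g_t$ is $\*w_t$, $\*z_t$ or $\widehat{\*z}_t$, respectively.

\subsection{Test Statistics in a Common Form}

For any sequence of forecast errors $\varepsilon=\{\varepsilon_{t+1}\}$, let $\phi(\varepsilon)^2$ be the sample variance of the $n$ values $\varepsilon_{t+1}^2$, with divisor $n$, and put
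\begin{equation}\label{stat}
s(\varepsilon)=\frac{\mathcal D(\varepsilon)}{\phi(\varepsilon)},\qquad
\mathcal D(\varepsilon)=\frac1{\sqrt n}\sum_t\Big[c_{1,t}\widetilde u_{1,t+1}^2-c_{2,t}\varepsilon_{t+1}^2+c_{3,t}(\widetilde u_{1,t+1}-\varepsilon_{t+1})^2\Big].
\end{equation}
All statistics of MS have this form, up to a known normalising factor with a positive limit, which we suppress. For the encompassing statistic with split point $m_0=\lfloor n\mu_0\rfloor$, the weight $c_{2,t}=c_{3,t}=1-c_{1,t}$ equals $n/(4m_0)$ on the first $m_0$ dates and $n/(4(n-m_0))$ afterwards. For the three accuracy statistics, let $\iota_t(l)=(n/l)\mathbb I(t<k_0+l)$, and let $\overline\iota_t$ be its average over $\lfloor n\nu_0\rfloor<l\le n$. Then $c_{3,t}=0$, and $(c_{1,t},c_{2,t})$ is
\[
(\iota_t(l_1^0),\iota_t(l_2^0)),\qquad(\overline\iota_t,\iota_t(l_2^0))\qquad\text{or}\qquad(\iota_t(l_1^0),\overline\iota_t),
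\]
where $\mu_0,\nu_0\in(0,1)$ are fixed and $l_1^0,l_2^0$ are fixed positive fractions of $n$. The power-enhanced versions of these three have $c_{3,t}=c_{2,t}$.

We use only the following properties. The weights are non-random, bounded and of bounded total variation. They satisfy $\sum_tc_{1,t}=\sum_tc_{2,t}$ and $c_{2,t},c_{3,t}\ge0$, and $c_{2,t}\ge c$ on the first $\lfloor cn\rfloor$ dates. Unless stated otherwise, each result covers all seven statistics. The infeasible statistic is $s_f=s(\widetilde u_2)$, and that of MS is $s_{\widehat f}=s(\widehat u_2)$.

\subsection{Assumptions}

We call a regressor $\*g_t$ \emph{balanced} if there are a non-random positive definite matrix $\+\Gamma=\+\Gamma_T$ and a random $K=O_p(1)$ such that, with probability tending to one,
\begin{equation}\label{bal}
K^{-1}\+\Gamma\preceq\sum_{t<k_0}\*g_t\*g_t'\preceq\sum_{t<T}\*g_t\*g_t'\preceq K\+\Gamma .
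\end{equation}
If $\*g_t$ is balanced, then so is $\*H\*g_t$ for every non-random $\*H$ of full row rank, with $\*H\+\Gamma\*H'$ in place of $\+\Gamma$. We also need the regressors standardised on the initial sample:
\[
\*W=\sum_{t<k_0}\*w_t\*w_t',\qquad S^2=\sum_{t<k_0}\|\widehat{\*f}_t\|^2,\qquad
\*h_t=\big(\*w_t'\*W^{-1/2},\ \widehat{\*f}_t'/S\big)'.
\]
Below, $R_T\ge0$ and $d_T\ge1$ are non-random sequences.

\medskip\noindent\textbf{Assumption 1.} The variables $y_t$, $\*z_t$, $\+\Lambda_{i,t}$ and $\*e_{i,t}$ are adapted to a filtration $\mathcal F_t$, and:
\begin{itemize}
\item[(a)] $\E(u_{t+1}|\mathcal F_t)=0$ and $\E(u_{t+1}^2|\mathcal F_t)\le C$;
\item[(b)] $1/\phi(u)=O_p(1)$, and $\max_t|\sum_{s=k_0}^t(u_{s+1}^2-\sigma^2)|=O_p(\sqrt T)$ for a non-random $\sigma^2$.
\end{itemize}

\noindent\textbf{Assumption 2.} $\*z_t$ is balanced, $1\le r=o(\sqrt T)$, and $\sum_{t<T}(\+\alpha'\*f_t)^2=O_p(\sqrt T)$.

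\medskip\noindent\textbf{Assumption 3} (for LS)\textbf{.} $\widehat{\*z}_t$ is balanced, and $\sum_{t<T}(\+\alpha'\*f_t-\+\beta'\widehat{\*f}_t)^2=O_p(R_T)$ for some $\+\beta$.

\medskip\noindent\textbf{Assumption 4} (for the gradient recursion)\textbf{.}
\begin{itemize}
\item[(a)] $\Prob(S>0)\to1$, $\sum_t\|\*h_t\|^2=O_p(1)$ and $\max_t\|\*h_t\|^2=O_p(T^{-1/2})$.
\item[(b)] There are adapted vectors $\+\beta_t$ with
\[
\sum_t(\+\alpha'\*f_t-\+\beta_t'\widehat{\*f}_t)^2=O_p(R_T),\quad
S\max_t\|\+\beta_t\|=O_p(T^{1/4}),\quad
S\,\TV(\+\beta)=O_p(T^{1/4}d_T).
\]
\end{itemize}

Assumption 1 holds for the conditionally homoskedastic errors of MS when their fourth moments are bounded and $\phi(u)$ has a positive limit, as the tests require. Balance holds whenever the two moment matrices in \eqref{bal}, after a common non-random normalisation, converge in distribution to almost surely positive definite limits. This is the standard situation for stationary, mildly integrated, local-to-unity, fractionally integrated and trending regressors, and for mixtures of them. The last part of Assumption 2 describes local alternatives. In MS it follows from $\+\alpha=T^{-1/4-\tau/2}\+\alpha^0$.

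In Assumptions 3 and 4, $R_T$ measures the part of the signal that the CAs miss, and $d_T$ measures instability. Corollaries 1 and 2 give primitive conditions. Under the null we may take $\+\beta=\+\beta_t=\*0$, so no rank condition is needed for size.

\section{Main Results: Equivalence and Its Limits}

Write a forecast error as $u_{t+1}+a_t$ and call the $\mathcal F_t$-measurable part $a_t$ its \emph{excess error}. For the benchmark we use the symbol $b_t=\widetilde u_{1,t+1}-u_{t+1}$. We bound excess errors directly, without analysing the estimated coefficients. This is why no rotation matrix appears and why the degree of persistence plays no role.

\begin{lemma}
Let Assumption 1(a) hold and let $\*g_t\in\mathbb R^p$ be adapted and balanced. Suppose that $y_{t+1}=\+\delta'\*g_t+\rho_t+u_{t+1}$ with $\sum_{t<T}\rho_t^2=O_p(R_T)$. Then the excess errors of recursive LS on $\*g_t$ satisfy $\sum_ta_t^2=O_p(p+R_T)$.
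\end{lemma}

Under Assumption 2, taking $\*g_t=\*w_t$ gives $\sum_tb_t^2=O_p(\sqrt T)$, and $\sum_tb_t^2=O_p(1)$ under the null. The next lemma compares any statistic with $s(u)$, which uses the true errors.

\begin{lemma}
Under Assumptions 1 and 2, $\mathcal D(u)=O_p(1)$. If $a_t$ is adapted and
\[
\sum_ta_t^2+\Big|\sum_tc_{3,t}a_tb_t\Big|=O_p(A_T),\qquad1\le A_T=o(\sqrt T),
\]
then $s(u+a)-s(u)=O_p(A_T/\sqrt T)$.
\end{lemma}

\subsection{Least Squares Statistics}

\begin{theorem}
Let Assumptions 1--3 hold with $\Delta_T=(m+r+R_T)/\sqrt T\to0$. Then
\[
s_{\widehat f}-s_f=O_p(\Delta_T^{1/2}).
\]
If $c_{3,t}\equiv0$ or $\+\alpha=\*0$, the order is $O_p(\Delta_T)$.
\end{theorem}

\noindent\textbf{Proof.} By Lemma 1, the excess errors of both $\widehat u_2$ and $\widetilde u_2$ satisfy $\sum_ta_t^2=O_p(\sqrt T\Delta_T)$. By the Cauchy--Schwarz inequality, $\sum_tc_{3,t}a_tb_t=O_p(\sqrt T\Delta_T^{1/2})$. In the two special cases this sum is $O_p(\sqrt T\Delta_T)$. Now apply Lemma 2 to each statistic. $\blacksquare$

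\begin{corollary}
Let Assumptions 1 and 2 hold with $r$ fixed. Let $\overline{\+\Lambda}_t=\overline{\+\Lambda}$ be non-random, with $\+\alpha$ in its column space. Suppose that the process $\*v_t=\sqrt N\overline{\*e}_t$ is independent of $\{\*z_t\}$, is balanced with $\+\Gamma=T\*I_m$, and satisfies $\max_{s<T}\sum_{t<T}|\E(\*v_s'\*v_t)|=o(T)$. Then Assumption 3 holds with $R_T=T\|\overline{\+\Lambda}^+\+\alpha\|^2/N$.
\end{corollary}

With the loadings and local alternatives of MS, this gives $\Delta_T=O(T^{-1/2}+N^{-1}T^{-\tau})$. Their theorem is a special case, since the balance of $\widehat{\*z}_t$ is established in the course of their proof. Their remainder contains a term of order $T^{(\tau-1)/2}$, which is absent from ours. The covariance condition in Corollary 1 allows stationary autoregressive errors, and even long memory, at any persistence of $\*z_t$. This confirms their suspicion about serial correlation. Moreover, $N$ may be fixed whenever $\tau>0$.

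Breaks are a different matter. The following design has $m=(d+1)r$ and meets the rank condition of Proposition 1 in MS, which places no restriction on $N$ relative to $T$.

\begin{proposition}
Let $q=r=1$, $m=2$ and $\theta=\alpha=0$. Let $w_t$, $f_t$, $u_t$ and the entries of $\*e_{i,t}$ all be independent standard normal. Let $\+\Lambda_{i,t}=(1,\mathbb I(t\ge D))$, where $D=\lfloor\pi_1T\rfloor$ and $\pi_0<\pi_1<1$. If $N/T^{3/2}\to\infty$, the encompassing statistic satisfies $s_{\widehat f}\to_p0$, whereas $s_f$ has a non-degenerate normal limit for $\mu_0\ne1/2$.
\end{proposition}

Before the break, the second average is noise of size $N^{-1/2}$, so its estimated coefficient has size $\sqrt{N/T}$. At the break this coefficient multiplies a factor of size one, and the resulting error overwhelms the variance estimator. Adding blocks to absorb breaks thus creates a problem of its own.

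\subsection{Gradient Statistics under Unstable Loadings}

We keep the statistic \eqref{stat} and change the factor-augmented forecast. It is now the benchmark forecast plus a correction $\widehat b_t$. Let $J=\lceil\frac14\log_2T\rceil$ and $\Pi(\*a)=\*a/\max(1,\|\*a\|)$. For $j=0,\dots,J$, start from $\+\omega_{j,k_0}=\*0\in\mathbb R^{q+m}$ and $\gamma_{j,k_0}=0$. For $t=k_0,\dots,T-1$, compute
\begin{equation}\label{rec}
\begin{aligned}
\widehat b_t&=\sum_{j=0}^J\gamma_{j,t}\,\+\omega_{j,t}'\*h_t,&
\check u_{t+1}&=\widetilde u_{1,t+1}-\widehat b_t,\\
\+\omega_{j,t+1}&=\Pi\big(\+\omega_{j,t}+2^j\*h_t\check u_{t+1}\big),\qquad&
\gamma_{j,t+1}&=\gamma_{j,t}+2^{-j}T^{1/4}(\+\omega_{j,t}'\*h_t)\check u_{t+1}.
\end{aligned}
\end{equation}
Each $\+\omega_{j,t}$ follows the direction of the signal at its own speed, and $\gamma_{j,t}$ is the weight it receives. The forecast uses only data available at date $t$. It requires no knowledge of $r$, the persistence, or the number and dates of the breaks. The new statistic is $\check s=s(\check u)$.

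\begin{theorem}
Let Assumptions 1, 2 and 4 hold with $d_T=o(\sqrt T)$ and $R_T=o(\sqrt T)$. Then
\begin{equation}\label{rate}
\check s-s_f=O_p\left(\frac{\sqrt{r+d_T}}{T^{1/4}}+\frac{R_T}{\sqrt T}\right)=o_p(1).
\end{equation}
\end{theorem}

\begin{corollary}
Let Assumptions 1 and 2 hold with $r$ fixed, and let $\max_t\*w_t'\*W^{-1}\*w_t=O_p(T^{-1/2})$. Suppose that the following hold for some $\tau\ge0$ and some non-random $\lambda_T>0$.
\begin{itemize}
\item[(i)] $\E\|\*f_t\|^4\le CT^{2\tau}$ at all dates, $T^{1+\tau}/\sum_{t<k_0}\|\*f_t\|^2=O_p(1)$, and $\|\+\alpha\|\le CT^{-1/4-\tau/2}$.
\item[(ii)] $m\ge r$, the $r$ singular values of every $\overline{\+\Lambda}_t$ lie in $[\lambda_T,C\lambda_T]$, and $\TV(\overline{\+\Lambda})=O_p(\lambda_Td_T)$ with $d_T=o(\sqrt T)$.
\item[(iii)] $\E\|\overline{\*e}_t\|^4\le C(m/N)^2$ at all dates, and $m/(N\lambda_T^2T^\tau)\to0$.
\end{itemize}
Then
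\[
\check s-s_f=O_p\left(\frac{\sqrt{d_T}}{T^{1/4}}+\frac m{N\lambda_T^2T^\tau}\right).
\]
\end{corollary}

Condition (ii) covers $d_T$ large breaks. Their dates may be adjacent and may depend on past data. It also covers smooth drift. No independence condition is imposed on the idiosyncratic errors, their serial correlation is unrestricted, and $\tau=1$ corresponds to unit roots. If the factors are pervasive across blocks, so that $\lambda_T^2$ is of order $m$, then $m$ drops out of the bound.

\subsection{Lower Bounds}

A coefficient of size $T^{-1/4}$ on a stationary factor takes about $\sqrt T$ observations to learn. One therefore expects forecasts to fail when breaks come every $\sqrt T$ periods. This does not rule out some other statistic that reproduces $s_f$ without forecasting well. The next theorem does.

\begin{theorem}
In each case below there is a sequence of data sets $\{y_t,\*w_t,\*x_{i,t}\}$ that can be written as model \eqref{model} in two ways, with factors $\*f_t$ and $\*f_t^0$. Both models satisfy Assumptions 1, 2 and 4, and the stated conclusion holds for some $c>0$.
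\begin{itemize}
\item[(a)] Let $\kappa\ge1$ be any constant and let $1\le m=r=O(T^{1/6})$. There is no idiosyncratic noise and $R_T=0$. The loadings of the first model are diagonal with entries $\pm1$ and break at most $d_T=\sqrt T/(\kappa r^2)$ times, at known dates. The second model has constant loadings and satisfies the null. Moreover, $\Prob(s_f-s_{f^0}\ge c/r)\to1$.
\item[(b)] Let $1\le N=o(T^{1/4})$ and $m=r=1$. Both models are Gaussian, with constant loadings, $d_T=1$ and $R_T=\sqrt T/N$. Moreover, $\Prob(s_f-s_{f^0}\ge c/N)\to1$.
\end{itemize}
\end{theorem}

A feasible statistic takes the same value in both models. In at least one of them it must therefore miss the infeasible statistic by half the stated gap, with probability at least $1/2-o(1)$. Part (a) with $r=1$ and large $\kappa$ shows that $d_T=o(\sqrt T)$ cannot be relaxed to any positive multiple of $\sqrt T$, even with one factor. Part (b) with $N$ fixed shows the same for $R_T$.

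The rate is also matched. For $T^{1/6}\le d_T\le\sqrt T$, take $\kappa=1$ and $r=\lceil(\sqrt T/d_T)^{1/2}\rceil$. Then $r=O(d_T)$, and $1/r$ has the order of the first term in \eqref{rate}. Part (b) matches the second term whenever it is of larger order than $T^{-1/4}$.

\medskip\noindent\textbf{Remark 1 (Critical values).} \textit{Under the conditions of Theorem 1 or 2, the feasible statistic equals}
\[
\frac1{\phi(u)\sqrt n}\sum_t\Big[(c_{1,t}-c_{2,t})(u_{t+1}^2-\sigma^2)+(c_{1,t}+c_{3,t})b_t^2\Big]+o_p(1),
\]
\textit{by \eqref{ideal} below. Under the null the term in $b_t^2$ is negligible. The usual normal critical values therefore apply whenever $u_{t+1}^2-\sigma^2$ obeys a functional central limit theorem whose variance is the limit of $\phi(u)^2$.}

\medskip\noindent\textbf{Remark 2 (Scope).} \textit{Theorem 3(a) uses a benchmark regressor that is a nonlinear function of past data. It does not exclude a higher threshold within a narrower model, such as a Gaussian VAR for $\*z_t$. For fixed $r$ it proves that the threshold is sharp, but not that the first term of \eqref{rate} is. Also, Assumption 4 scales all CAs by one number, so it is suited to factors of a common order, as in MS. Theorem 1 has no such limitation.}

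\section{Conclusion}

With stable loadings, CAs can stand in for the true factors in nested forecast comparisons well beyond mild integration, and serial correlation in the idiosyncratic errors is no obstacle. With unstable loadings LS can fail, but a gradient recursion recovers the size and local power of the infeasible tests under $o(\sqrt T)$ breaks. No feasible statistic can go further under the same assumptions. These results are asymptotic, and we have not studied the small-sample behaviour of the recursion.

\section{Appendix}

Quantities that require an inverse from the initial sample are set to zero when it does not exist. This event belongs to $\mathcal F_{k_0}$ and has vanishing probability.

\subsection{Auxiliary Results}

The first lemma collects standard martingale bounds, in the spirit of Lenglart (1977) and Dubins and Savage (1965). Its sums may run over any non-random interval of dates.

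\medskip\noindent\textbf{Lemma A.1.} \textit{Let Assumption 1(a) hold and let $\+\zeta_t$ be adapted.}
\begin{itemize}
\item[(i)] \textit{If $\sum\|\+\zeta_t\|^2=O_p(A_T)$ for a non-random $A_T>0$, then $\max_l\|\sum_{t\le l}\+\zeta_tu_{t+1}\|^2$ and $\sum\|\+\zeta_t\|^2u_{t+1}^2$ are $O_p(A_T)$.}
\item[(ii)] \textit{If $\zeta_t$ is scalar, then $|\sum\zeta_tu_{t+1}|\le\frac14\sum\zeta_t^2+O_p(1)$.}
\end{itemize}

\noindent\textbf{Proof.} Let $Z=\sum\|\+\zeta_t\|^2$. For $x>0$, replace $\+\zeta_t$ by $\+\zeta_t\mathbb I(\sum_{s\le t}\|\+\zeta_s\|^2\le x)$. Nothing changes on $\{Z\le x\}$. After the replacement both quantities in (i) have expectation at most $Cx$, the first by Doob's inequality. Markov's inequality gives (i). For $M=\sum\zeta_tu_{t+1}$ it also gives $\Prob(|M|>y,Z\le x)\le Cx/y^2$. Splitting according to $Z\le x$ or $2^{j-1}x<Z\le2^jx$,
\[
\Prob(|M|>Z/4+x)\le\frac Cx+\sum_{j\ge1}\frac{C2^jx}{(2^{j-3}x)^2}=\frac{65C}x .\qquad\blacksquare
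\]

\medskip\noindent\textbf{Lemma A.2.} \textit{Let $\kappa\ge1$, $1\le d\le\sqrt T$ and $G=\sum_t\|\*h_t\|^2\check u_{t+1}^2$. For every realisation of the data, and all vectors $\+\psi_t$ with $\max_t\|\+\psi_t\|\le\kappa T^{1/4}$ and $\TV(\+\psi)\le\kappa T^{1/4}d$,}
\[
\sum_t\check u_{t+1}(\+\psi_t'\*h_t-\widehat b_t)\le4\kappa^2T^{1/4}\sqrt d\,(1+G).
\]

\noindent\textbf{Proof.} Put $\varrho=\kappa T^{1/4}$, $\+\omega_t^*=\+\psi_t/\varrho$ and $\+\omega_T^*=\+\omega_{T-1}^*$. Choose $i\in\{0,\dots,J\}$ with $\sqrt d\le2^i<2\sqrt d$. Since $\Pi$ is the projection on the unit ball, which contains all $\+\omega_t^*$,
\begin{align*}
\|\+\omega_{i,t+1}-\+\omega_{t+1}^*\|^2&\le\|\+\omega_{i,t+1}-\+\omega_t^*\|^2+4\|\+\omega_{t+1}^*-\+\omega_t^*\|,\\
\|\+\omega_{i,t+1}-\+\omega_t^*\|^2&\le\|\+\omega_{i,t}-\+\omega_t^*\|^2-2^{i+1}\check u_{t+1}(\+\omega_t^*-\+\omega_{i,t})'\*h_t+4^i\|\*h_t\|^2\check u_{t+1}^2 .
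\end{align*}
Summing over $t$ gives
\begin{equation}\label{dir}
\sum_t\check u_{t+1}(\+\omega_t^*-\+\omega_{i,t})'\*h_t\le\frac{1+4d}{2^{i+1}}+2^{i-1}G\le\sqrt d\,\big(\tfrac52+G\big).
\end{equation}
Next let $\Phi_t=T^{-1/4}\sum_j2^j(\gamma_{j,t}-\varrho\mathbb I(j=i))^2$. By \eqref{rec} and $\sum_j2^{-j}\le2$,
\[
\Phi_{t+1}-\Phi_t\le2\check u_{t+1}(\widehat b_t-\varrho\,\+\omega_{i,t}'\*h_t)+2T^{1/4}\|\*h_t\|^2\check u_{t+1}^2 .
\]
Since $\Phi_T\ge0$ and $\Phi_{k_0}=2^i\kappa^2T^{1/4}$,
\[
\sum_t\check u_{t+1}(\varrho\,\+\omega_{i,t}'\*h_t-\widehat b_t)\le\kappa^2T^{1/4}\sqrt d+T^{1/4}G .
\]
Adding $\varrho$ times \eqref{dir} completes the proof. $\blacksquare$

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Lemma 1}

Let $\*V_t=\sum_{s<t}\*g_s\*g_s'$ and $\ell_t=\*g_t'\*V_t^{-1}\*g_t$. By \eqref{bal}, $\*V_T\preceq K^2\*V_{k_0}$, so $\max_t\ell_t\le K^2$ and $\sum_t\ell_t\le K^2p$. For a scalar sequence $\xi_s$, define
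\[
P_t[\xi]=\*g_t'\*V_t^{-1}\sum_{s<t}\*g_s\xi_s,\qquad Q_t[\xi]=\Big\|\*V_t^{-1/2}\sum_{s<t}\*g_s\xi_s\Big\|^2 .
\]
Adding observation $t$ raises the residual sum of squares, $\sum_{s<t}\xi_s^2-Q_t[\xi]$, by $(\xi_t-P_t[\xi])^2/(1+\ell_t)$ (Brown et al., 1975). Hence
\begin{equation}\label{rss}
\sum_t\frac{(\xi_t-P_t[\xi])^2}{1+\ell_t}=\sum_t\xi_t^2+Q_{k_0}[\xi]-Q_T[\xi]\le\sum_{t<T}\xi_t^2 .
\end{equation}
Write $P_t[u]$ and $Q_t[u]$ for the case $\xi_s=u_{s+1}$. The excess error is $a_t=\rho_t-P_t[\rho]-P_t[u]$, and \eqref{rss} gives $\sum_t(\rho_t-P_t[\rho])^2=O_p(R_T)$.

For $X=\sum_tP_t[u]^2/(1+\ell_t)$, the equality in \eqref{rss} gives
\[
X\le Q_{k_0}[u]+\sum_t\ell_tu_{t+1}^2+2\sum_t\frac{P_t[u]}{1+\ell_t}u_{t+1}.
\]
We have $Q_{k_0}[u]\le K\|\sum_{s<k_0}\+\Gamma^{-1/2}\*g_su_{s+1}\|^2$ and $\sum_{s<k_0}\|\+\Gamma^{-1/2}\*g_s\|^2\le Kp$. The first two terms are therefore $O_p(p)$ by Lemma A.1(i). The third is at most $X/2+O_p(1)$ by Lemma A.1(ii). Thus
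\begin{equation}\label{noise}
\sum_tP_t[u]^2\le(1+K^2)X=O_p(p).\qquad\blacksquare
\end{equation}

\subsubsection{Proof of Lemma 2}

Because $\sum_t(c_{1,t}-c_{2,t})=0$,
\begin{equation}\label{ideal}
\sqrt n\,\mathcal D(u)=\sum_t\Big[(c_{1,t}-c_{2,t})(u_{t+1}^2-\sigma^2)+(c_{1,t}+c_{3,t})b_t^2+2c_{1,t}b_tu_{t+1}\Big].
\end{equation}
The first part is $O_p(\sqrt T)$ by summation by parts and Assumption 1(b). The second is $O_p(\sqrt T)$ by Lemma 1, and the third is $O_p(T^{1/4})$ by Lemma A.1(i). So $\mathcal D(u)$ and $s(u)$ are $O_p(1)$. Next,
\begin{align}
\sqrt n\,[\mathcal D(u+a)-\mathcal D(u)]&=\sum_t\Big[(c_{3,t}-c_{2,t})a_t^2-2c_{2,t}a_tu_{t+1}-2c_{3,t}a_tb_t\Big],\label{num}\\
\sqrt n\,|\phi(u+a)-\phi(u)|&\le2\Big(\sum_ta_t^2u_{t+1}^2\Big)^{1/2}+\Big(\sum_ta_t^4\Big)^{1/2}.\label{den}
\end{align}
The second line holds because the sample standard deviation is a seminorm bounded by the root mean square. By Lemma A.1(i) and $(\sum_ta_t^4)^{1/2}\le\sum_ta_t^2$, both lines are $O_p(A_T)$. In particular $1/\phi(u+a)=O_p(1)$. The claim follows from
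\begin{equation}\label{ratio}
s(u+a)-s(u)=\frac{\mathcal D(u+a)-\mathcal D(u)-s(u)[\phi(u+a)-\phi(u)]}{\phi(u+a)}.\qquad\blacksquare
\end{equation}

\subsubsection{Proof of Corollary 1}

Let $\+\Gamma_z$ be the matrix in \eqref{bal} for $\*z_t$, and let $\*z_t^*=\+\Gamma_z^{-1/2}\*z_t$. Then $\sum_{t<k_0}\|\*z_t^*\|^2=O_p(1)$. Given $\{\*z_t\}$, the expected squared Frobenius norm of $T^{-1/2}\sum_{t<k_0}\*z_t^*\*v_t'$ is
\[
\frac1T\sum_{s,t<k_0}\*z_s^{*\prime}\*z_t^*\,\E(\*v_s'\*v_t)\le\frac1T\Big(\max_{s<T}\sum_{t<T}|\E(\*v_s'\*v_t)|\Big)\sum_{t<k_0}\|\*z_t^*\|^2=o_p(1).
\]
So the initial moment matrix of $(\*z_t^{*\prime},T^{-1/2}\*v_t')'$ differs by $o_p(1)$ from a block diagonal matrix whose inverse is $O_p(1)$. Its full-sample moment matrix is $O_p(1)$ because the diagonal blocks are. Hence $(\*z_t',\*v_t')'$ is balanced. Now
\[
\widehat{\*z}_t=\begin{pmatrix}\*I_q&\*0&\*0\\\*0&\overline{\+\Lambda}'&N^{-1/2}\*I_m\end{pmatrix}\begin{pmatrix}\*w_t\\\*f_t\\\*v_t\end{pmatrix},
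\]
and the matrix has full row rank, so $\widehat{\*z}_t$ is balanced. With $\+\beta=\overline{\+\Lambda}^+\+\alpha$ we have $\+\alpha'\*f_t-\+\beta'\widehat{\*f}_t=-N^{-1/2}\+\beta'\*v_t$. Its sum of squares is $O_p(T\|\+\beta\|^2/N)$. $\blacksquare$

\subsubsection{Proof of Proposition 1}

Assumptions 1 and 2 hold and $\sum_tb_t^2=O_p(1)$. The limit of $s_f$ follows from Lemmas 1 and 2, \eqref{ideal} and the central limit theorem.

Let $a_t=\widehat u_{2,t+1}-u_{t+1}$, $\widehat\phi=\phi(\widehat u_2)$ and $\varrho=(N/T^{3/2})^{1/2}\to\infty$. Multiply the last regressor by $\sqrt N$, which leaves the forecasts unchanged. Before $D$, the regressors are i.i.d.\ normal with covariance $\mathrm{diag}(1,1+1/N,1)$. At date $D$, the last one is $\mathcal N(0,N+1)$. Given all regressors, $a_D$ is centred normal with variance $\ell_D\ge\|\widehat{\*z}_D\|^2/\|\*V_D\|$, and $\|\*V_D\|=O_p(T)$. Consequently $(N/T)/\widehat u_{2,D+1}^2=O_p(1)$.

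Let $\widehat\mu$ be the mean of $\widehat u_{2,t+1}^2$ over the evaluation period and $\widehat\mu_-$ its mean over $k_0\le t<D$. Lemma 1, applied to the sample ending at $D$, gives $\widehat\mu_-=O_p(1)$. By the definition of $\widehat\phi$,
\[
|\widehat\mu-\widehat\mu_-|\le\Big(\frac n{D-k_0}\Big)^{1/2}\widehat\phi,\qquad|\widehat u_{2,D+1}^2-\widehat\mu|\le\sqrt n\,\widehat\phi .
\]
Hence $\widehat u_{2,D+1}^2\le(\sqrt n+C)\widehat\phi+O_p(1)$, and so $\varrho^2/\widehat\phi=O_p(1)$. It also follows that $n^{-1}\sum_ta_t^2\le2\widehat\mu+O_p(1)=O_p(1)\widehat\phi$.

For the encompassing statistic $c_{2,t}=c_{3,t}$, so the term in $a_t^2$ drops out of \eqref{num}. Lemma A.1(ii) with $\zeta_t=c_{2,t}a_t/(\varrho\sqrt n)$, and the Cauchy--Schwarz inequality for the term in $a_tb_t$, give
\[
|\mathcal D(\widehat u_2)-\mathcal D(u)|\le O_p(1)\big(\widehat\phi/\varrho+\varrho+\widehat\phi^{1/2}\big)=o_p(1)\widehat\phi .
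\]
Since $\mathcal D(u)=O_p(1)$ and $\widehat\phi\to_p\infty$, we conclude that $s_{\widehat f}\to_p0$. $\blacksquare$

\subsubsection{Proof of Theorem 2}

\emph{Step 1: the benchmark's excess error is nearly linear in $\*h_t$.} Let $\*W_t=\sum_{s<t}\*w_s\*w_s'$, so that $\*W_t\succeq\*W$ for $t\ge k_0$, and let $\+\pi_t=\*W_t^{-1}\sum_{s<t}\*w_s\*f_s'\+\alpha$. With $P_t[u]$ computed from $\*g_t=\*w_t$, we have $b_t=\+\alpha'\*f_t-\+\pi_t'\*w_t-P_t[u]$. Thus
\[
b_t=\+\psi_t'\*h_t+\rho_t,\qquad\+\psi_t=\big(-\+\pi_t'\*W^{1/2},\ S\+\beta_t'\big)',\qquad\rho_t=\+\alpha'\*f_t-\+\beta_t'\widehat{\*f}_t-P_t[u].
\]
The remainder $\rho_t$ is adapted, and $\sum_t\rho_t^2=O_p(1+R_T)$ by \eqref{noise}. Moreover,
\[
\max_t\|\*W^{1/2}\+\pi_t\|^2\le\max_t\+\pi_t'\*W_t\+\pi_t\le\sum_{t<T}(\+\alpha'\*f_t)^2=O_p(\sqrt T).
\]
Together with Assumption 4(a), this gives $\sum_t(\+\alpha'\*f_t-\+\pi_t'\*w_t)^2=O_p(\sqrt T)$. The LS updating formula is $\+\pi_{t+1}-\+\pi_t=\*W_{t+1}^{-1}\*w_t(\+\alpha'\*f_t-\+\pi_t'\*w_t)$, and $\|\*W^{1/2}\*W_{t+1}^{-1}\*w_t\|\le\|\*h_t\|$. The Cauchy--Schwarz inequality yields $\TV(\*W^{1/2}\+\pi)=O_p(T^{1/4})$. Therefore
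\begin{equation}\label{psi}
\max_t\|\+\psi_t\|=O_p(T^{1/4}),\qquad\TV(\+\psi)=O_p(T^{1/4}d_T).
\end{equation}

\emph{Step 2: two comparisons control both sums in Lemma 2.} The excess error of $\check u$ is $a_t=b_t-\widehat b_t$. Put $A=\sum_ta_t^2$ and $E_T=T^{1/4}\sqrt{d_T}=o(\sqrt T)$. By Lemma A.1(i) and Assumption 4(a),
\[
G\le2\sum_t\|\*h_t\|^2u_{t+1}^2+2A\max_t\|\*h_t\|^2=O_p(1)+O_p(T^{-1/2})A .
\]
Let $c_t$ be either the sequence $c_{3,t}$ or the sequence $-c_{3,t}$. The vectors $(1+c_t)\+\psi_t$ also satisfy \eqref{psi}, and
\[
(1+c_t)\+\psi_t'\*h_t-\widehat b_t=a_t+c_tb_t-(1+c_t)\rho_t .
\]
Lemma A.2 holds for each realisation, so we may apply it with $d=d_T$ and a random $\kappa=O_p(1)$. This gives
\[
\sum_t(u_{t+1}+a_t)\big[a_t+c_tb_t-(1+c_t)\rho_t\big]\le O_p(E_T)+o_p(1)A .
\]
Apart from $A+\sum_tc_ta_tb_t$, the left side consists of three sums. By Lemma A.1 and $|xy|\le x^2/4+y^2$,
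\begin{gather*}
\Big|\sum_ta_tu_{t+1}\Big|\le\frac A4+O_p(1),\qquad\Big|\sum_t(1+c_t)a_t\rho_t\Big|\le\frac A4+O_p(1+R_T),\\
\sum_t\big[c_tb_t-(1+c_t)\rho_t\big]u_{t+1}=O_p(T^{1/4}).
\end{gather*}
Using both choices of $c_t$, we obtain
\[
\big(\tfrac12-o_p(1)\big)A+\Big|\sum_tc_{3,t}a_tb_t\Big|\le O_p(E_T+R_T).
\]
By Lemma 2, $\check s-s(u)=O_p((E_T+R_T)/\sqrt T)$.

\emph{Step 3: the infeasible statistic.} By Lemma 1, the excess errors of $\widetilde u_2$ have sum of squares $O_p(r)$. Lemma 2 then applies with $A_T=\sqrt r\,T^{1/4}$, and
\begin{equation}\label{oracle}
s_f-s(u)=O_p(\sqrt r\,T^{-1/4}).
\end{equation}
This step uses only Assumptions 1 and 2. Combining Steps 2 and 3 proves \eqref{rate}. $\blacksquare$

\subsubsection{Proof of Corollary 2}

By (iii), $\sum_{t<T}\|\overline{\*e}_t\|^2=O_p(Tm/N)=o_p(\lambda_T^2T^{1+\tau})$. By (i) and (ii), the ratio $S^2/(\lambda_T^2T^{1+\tau})$ and its inverse are then $O_p(1)$. Also $\E\|\widehat{\*f}_t\|^4\le C\lambda_T^4T^{2\tau}$, so
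\[
\sum_t\|\widehat{\*f}_t\|^2=O_p(\lambda_T^2T^{1+\tau}),\qquad\max_t\|\widehat{\*f}_t\|^2\le\Big(\sum_t\|\widehat{\*f}_t\|^4\Big)^{1/2}=O_p(\lambda_T^2T^{1/2+\tau}).
\]
Since $\*w_t$ is balanced, $\sum_t\*w_t'\*W^{-1}\*w_t=O_p(1)$. This verifies Assumption 4(a).

Take $\+\beta_t=\overline{\+\Lambda}_t^+\+\alpha$. Then $\|\+\beta_t\|\le\|\+\alpha\|/\lambda_T$ and $\+\alpha'\*f_t-\+\beta_t'\widehat{\*f}_t=-\+\beta_t'\overline{\*e}_t$. For $r\times m$ matrices with singular values as in (ii),
\[
\*A^+-\*B^+=(\*A-\*B)'(\*A\*A')^{-1}+\*B'(\*A\*A')^{-1}(\*B\*B'-\*A\*A')(\*B\*B')^{-1}
\]
has norm at most $C\lambda_T^{-2}\|\*A-\*B\|$. Hence $\TV(\+\beta)=O_p(d_T\|\+\alpha\|/\lambda_T)$. Since $S\|\+\alpha\|/\lambda_T=O_p(T^{1/4})$, Assumption 4(b) holds with $R_T=T^{1/2-\tau}m/(N\lambda_T^2)$. Apply Theorem 2. $\blacksquare$

\subsubsection{Proof of Theorem 3}

In both constructions, the first model has $\theta=0$ and i.i.d.\ $\mathcal N(0,1)$ errors $u_t$, and we set $y_1=0$. The second model uses the filtration $\mathcal F_t^0$ generated by the observed data. It has $\*f_t^0=\widehat{\*f}_t$, identity loadings and errors $u_{t+1}^0=u_{t+1}+\nu_t$, where $\nu_t$ is $\mathcal F_t$-measurable. The benchmark errors $\widetilde u_{1,t+1}$ are the same in both models, and their excess in the second is $b_t^0=b_t-\nu_t$.

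\medskip\noindent\emph{Step 1: a common reduction.} For a non-random $H\to\infty$ with $H\le\sqrt T$, we will verify that
\begin{gather}
\max_t|\nu_t|=O_p(1),\qquad\sum_t\nu_t^2=O_p(H),\qquad\Prob\Big(\sum_tc_{2,t}\nu_t^2\ge cH\Big)\to1,\label{c1}\\
\sum_tc_{3,t}\nu_tb_t^0=o_p(H),\qquad|s_f-s(u)|+|s_{f^0}-s(u^0)|=o_p(H/\sqrt T).\label{c2}
\end{gather}
Clearly $\phi(u)\to_p\sqrt2$. By \eqref{c1}, \eqref{den} and Lemma A.1(i), $\phi(u^0)-\phi(u)=O_p(\sqrt{H/T})$. The partial sums of $(u_{t+1}^0)^2-u_{t+1}^2=\nu_t^2+2\nu_tu_{t+1}$ are uniformly $O_p(H)$. So \eqref{c1} alone implies Assumption 1(b) for the second model. By \eqref{num},
\[
\sqrt n\,[\mathcal D(u)-\mathcal D(u^0)]=\sum_t\Big[(c_{2,t}+c_{3,t})\nu_t^2+2c_{2,t}\nu_tu_{t+1}+2c_{3,t}\nu_tb_t^0\Big]\ge\sum_tc_{2,t}\nu_t^2-o_p(H).
\]
With \eqref{ratio} and \eqref{c2}, this yields $\Prob(s_f-s_{f^0}\ge cH/\sqrt T)\to1$ for a smaller $c$.

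\medskip\noindent\emph{Step 2: the construction for (a).} Put
\[
\eta=T^{-1/4}r^{-1/2},\qquad L=\lceil\kappa r\sqrt T\rceil,\qquad H=T\eta^2=\sqrt T/r,
\]
so that $\kappa\le L\eta^2\le\kappa+1$. Divide the dates into \emph{episodes} of length $L$, and let each group of $r$ consecutive episodes form a \emph{regime}. Draw independent fair signs, independently of $u$: one sign $\chi_t$ for each date and one sign $\varsigma$ for each episode. Let $\mathcal F_t$ be generated by all episode signs and by $\chi_s,u_s$ for $s\le t$.

In the $l$th episode of a regime, $\*f_t$ is $\chi_t$ times the $l$th coordinate vector. Throughout a regime, every $\+\Lambda_{i,t}$ is the diagonal matrix of its $r$ episode signs. There are at most $T/(rL)\le\sqrt T/(\kappa r^2)$ breaks. Let $\*e_{i,t}=\*0$ and $\+\alpha=\eta(1,\dots,1)'$, so that $y_{t+1}=\eta\chi_t+u_{t+1}$. The panel reveals only $\xi_t=\varsigma\chi_t$. With $\sum'$ denoting the sum over the dates $s<t$ of the current episode, define the single benchmark regressor
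\[
w_t=\xi_t\tanh\Big(\eta{\sum}'\xi_sy_{s+1}\Big)=\chi_tM_t,\qquad M_t=\tanh\Big(\eta{\sum}'\chi_sy_{s+1}\Big).
\]
The $\xi_t$ are independent fair signs, independent of the episode signs and of $u$. Given all signs, the products $\xi_sy_{s+1}$ of an episode are independent $\mathcal N(\eta\varsigma,1)$. Bayes' rule gives $\E(\varsigma|\mathcal F_t^0)=\tanh(\eta\sum'\xi_sy_{s+1})$, and hence $\E(y_{t+1}|\mathcal F_t^0)=\eta w_t$. The second model is therefore
\[
y_{t+1}=\eta w_t+u_{t+1}^0,\qquad\nu_t=\eta(\chi_t-w_t).
\]
It satisfies the null, and it satisfies Assumption 1(a) with conditional variance at most $1+\eta^2$.

\medskip\noindent\emph{Step 3: balance in (a).} Let $a\in\mathbb R$ and $\*p\in\mathbb R^r$. In the $l$th episode of a regime,
\[
(aw_t+\*p'\*f_t)^2=(aM_t+p_l)^2,\qquad(aw_t+\*p'\*f_t^0)^2=(aM_t+\varsigma p_l)^2 .
\]
Suppose that $i$ dates of the episode precede $t$. Then $M_t$ is independent of $\varsigma$ and has the law of $\tanh(v+\sqrt vZ)$, where $v=i\eta^2$ and $Z\sim\mathcal N(0,1)$. For $i\ge L/2$ we have $v\in[\kappa/2,\kappa+1]$, so $\mathrm{Var}(M_t)\ge c$ by continuity. At these dates, the $2\times2$ matrices of the two expected quadratic forms in $(a,p_l)$ have determinant at least $c$ and trace at most $2$.

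It follows that, in either model, the episode averages of the $2\times2$ matrices are i.i.d., have entries bounded by one, and have mean $\succeq c_0\*I_2$ for a constant $c_0>0$. Let $I$ be a non-random interval whose length is at least a fixed positive fraction of $T$. The number of complete regimes in $I$ is of order $T/(rL)\ge cT^{1/6}$. By Hoeffding's inequality and a union bound over $l\le r$, with probability tending to one the average over these regimes is $\succeq(c_0/2)\*I_2$ for every $l$. Summing over $l$, we obtain for all $a$ and $\*p$ simultaneously
\begin{equation}\label{gram}
\sum_{t\in I}(aw_t+\*p'\*f_t)^2\ge c\Big(Ta^2+\frac Tr\|\*p\|^2\Big),
\end{equation}
and likewise for $\*f_t^0$. The reverse inequality holds over the full sample with another constant, because $|M_t|\le1$ and each coordinate is active on $O(T/r)$ dates. Both models are therefore balanced with $\+\Gamma=\mathrm{diag}(T,(T/r)\*I_r)$.

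\medskip\noindent\emph{Step 4: the remaining conditions in (a).} We have $\sum_{t<T}(\+\alpha'\*f_t)^2\le H$, which completes Assumption 2. Since $S^2=k_0-1$, \eqref{gram} gives $\max_t\|\*h_t\|^2=O_p(1/T)$. Assumption 4(b) holds with $R_T=0$: take $\+\beta_t=\overline{\+\Lambda}_t\+\alpha$, of norm $T^{-1/4}$, in the first model and $\+\beta_t=\*0$ in the second.

The first two parts of \eqref{c1} follow from $|\nu_t|\le2\eta$. For the third, apply \eqref{gram} with $a=-\eta$ and $\*p=\+\alpha$ to an interval on which $c_{2,t}\ge c$. Lemma 1 gives $\sum_tb_t^2=O_p(H)$ and $\sum_t(b_t^0)^2=O_p(1)$, so $\sum_tc_{3,t}\nu_tb_t^0=O_p(\sqrt H)$. In each model the infeasible excess errors have sum of squares $O_p(r)$, and $r=o(H)$. Lemma 2 thus applies with $A_T=\sqrt{rH}=o(H)$. This proves \eqref{c2}, and (a) follows because $H/\sqrt T=1/r$.

\medskip\noindent\emph{Step 5: part (b).} Let $w_t=1$, $\alpha=T^{-1/4}$ and $x_{i,t}=f_t+e_{i,t}$, where all $f_t$, $e_{i,t}$ and $u_t$ are independent standard normal and $\mathcal F_t$ is their natural filtration. Put $H=\sqrt T/(N+1)$ and
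\[
\nu_t=\alpha\Big(f_t-\frac N{N+1}\widehat f_t\Big).
\]
The $\nu_t$ are i.i.d.\ $\mathcal N(0,H/T)$ and independent of the panel and of $u$, which gives \eqref{c1}. The second model has coefficient $\alpha N/(N+1)$ on $f_t^0=\widehat f_t$, idiosyncratic errors $x_{i,t}-\widehat f_t$, and i.i.d.\ normal errors $u_{t+1}^0$ independent of $\mathcal F_t^0$.

Both models are balanced by the law of large numbers, and $\max_t\|\*h_t\|^2=O_p(T^{-1}\log T)$. Assumption 4 holds when $\beta_t$ is each model's own factor coefficient. The approximation error is $\alpha^2\sum_t\overline e_t^2=O_p(\sqrt T/N)$ in the first model and zero in the second.

The variable $\nu_t$ is independent of the sigma-field generated by $x_{i,s}$, $u_s$ and $\nu_{s-1}$ for $s\le t$, and $b_t^0$ is measurable with respect to it. Also $\sum_t(b_t^0)^2=O_p(\sqrt T)$. Lemma A.1(i), with this filtration and $\nu_t/\alpha$ in place of $u_{t+1}$, gives $\sum_tc_{3,t}\nu_tb_t^0=O_p(1)$. Finally, \eqref{oracle} holds in both models, and $T^{-1/4}=o(H/\sqrt T)$. This proves \eqref{c2} and hence (b). $\blacksquare$

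\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B}, 37, 149--192.
\item Clark, T. E. and McCracken, M. W. (2001). Tests of equal forecast accuracy and encompassing for nested models. \emph{Journal of Econometrics}, 105, 85--110.
\item Cutkosky, A. (2019). Combining online learning guarantees. \emph{Conference on Learning Theory}.
\item Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. \emph{Conference on Learning Theory}.
\item Djogbenou, A. A. (2026). Rolling window selection in FAR models with structural instabilities. arXiv:2610.12025.
\item Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences}, 53, 274--275.
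\item Gon\c{c}alves, S., McCracken, M. W., and Perron, B. (2017). Tests of equal accuracy for nested models with estimated factors. \emph{Journal of Econometrics}, 198, 231--252.
\item Herbster, M. and Warmuth, M. K. (2001). Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1, 281--309.
\item Kailath, T. (1968). An innovations approach to least-squares estimation, Part I. \emph{IEEE Transactions on Automatic Control}, 13, 646--655.
\item Karabiyik, H. and Westerlund, J. (2021). Forecasting using cross-section average-augmented time series regressions. \emph{Econometrics Journal}, 24, 315--333.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 154--166.
\item Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B}, 13, 171--179.
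\item Margaritella, L. and Stauskas, O. (2024). New tests of equal forecast accuracy for factor-augmented regressions with weaker loadings. arXiv:2409.20415.
\item Massacci, D. and Kapetanios, G. (2024). Forecasting in factor augmented regressions under structural change. \emph{International Journal of Forecasting}, 40, 62--76.
\item Morico, A. and Stauskas, O. (2025). Robust tests for factor-augmented regressions with an application to the novel EA-MD-QD dataset. arXiv:2504.08455, revised version.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica}, 74, 967--1012.
\item Pitarakis, J.-Y. (2023). Direct multi-step forecast based comparison of nested models via an encompassing test. arXiv:2312.16099.
\item Pitarakis, J.-Y. (2025). A novel approach to predictive accuracy testing in nested environments. \emph{Econometric Theory}, 41. arXiv:2008.08387.
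\item Stauskas, O. and Westerlund, J. (2022). Tests of equal forecasting accuracy for nested models with estimated CCE factors. \emph{Journal of Business \& Economic Statistics}, 40, 1745--1758.
\item Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. \emph{Annals of Statistics}, 15, 1667--1682.
\item Zhang, L., Lu, S., and Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. \emph{Advances in Neural Information Processing Systems}, 31. arXiv:1810.10815.
\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{International Conference on Machine Learning}.
\end{list}
\end{document}
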